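\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\oo}{\mathsf{o}}
\newcommand{\vv}{\mathsf{v}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\hgt}{\operatorname{ht}}

\begin{document}

\title[Condition numbers for variable coefficients]{Condition numbers for linear ordinary differential equations: the sharp growth law for variable coefficients and open sets that attain it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the relative condition number $K(t,y_0)$ of the map from the initial value to the solution of a real linear ordinary differential equation $y'=A(t)y$ with bounded coefficients. If $\phi$ is nondecreasing and $\int^\infty dt/\phi(t)<\infty$, then $K=o(\phi)$ for almost every $y_0$. We prove that this elementary bound is sharp on \emph{open sets} of equations. Let $A_0$ have at least three rightmost eigenvalues, counted with multiplicity, let $\phi(t)/t$ be nondecreasing and let $\int^\infty dt/\phi(t)=\infty$. We construct a recurrent switching signal and an open set of arbitrarily small perturbations of $A_0$, driven by this signal with fading memory, for which \emph{every} nonzero solution has $\limsup K/\phi=\infty$. On the same open set, every nonzero solution has unbounded $K$ for almost every signal of an ergodic process. No open set with this last property exists near a matrix with one or two rightmost eigenvalues. The proof uses switching sequences that cancel unknown errors in the coefficients with only a bounded slowdown.
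\end{abstract}

\maketitle

\section{Introduction}

Let $A:[0,+\infty)\to\R^{n\times n}$ be bounded and measurable, and consider the real linear Ordinary Differential Equation (ODE)
\begin{equation}\label{ode}
y'(t)=A(t)y(t),\qquad y(0)=y_0,
\end{equation}
with fundamental matrix $\Phi(t)$, $\Phi(0)=I$. When $y_0\neq0$ carries a normwise relative error $\varepsilon$, the relative error of $y(t)$ is at most $K(t,y_0)\varepsilon$, with equality for the worst direction, where
\begin{equation*}
K(t,y_0):=\frac{\Vert\Phi(t)\Vert\,\Vert y_0\Vert}{\Vert\Phi(t)y_0\Vert}
\end{equation*}
is the \emph{pointwise condition number}. We use the Euclidean norm. Another norm changes $K$ by a bounded factor, which does not affect our results. A solution is \emph{well-conditioned} if $\sup_{t\geq0}K(t,y_0)<\infty$.

For a constant matrix, the long-time behavior of $K$ was determined by Maset \cite{M0,M1}. In the generic real case, the set of the rightmost eigenvalues is a real eigenvalue or a conjugate pair. For $y_0$ outside a proper subspace, $K$ then approaches a constant or a periodic function, respectively. So almost every solution is well-conditioned, even when absolute errors grow exponentially. The paper \cite{M1} also isolates a \emph{supercritical case}, in which the periodic function has a large maximum for all initial values at once.

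Two questions arise when the coefficients vary in time. How fast can $K$ grow? And is growth confined to special equations, which a small change of the coefficients would cure? The second question matters because coefficients are never known exactly. The answers are as follows.

\begin{itemize}
\item For every bounded $A$ and almost every $y_0$, we have $K=o(\phi)$ whenever $\phi$ is nondecreasing and $\int^\infty dt/\phi<\infty$ (Theorem \ref{upper}).
\item Let $A_0$ have at least three rightmost eigenvalues. If $\phi(t)/t$ is nondecreasing and the integral diverges, then arbitrarily near $A_0$ there is an open set of equations in which every nonzero solution has $\limsup K/\phi=\infty$ (Theorem \ref{main}). The equations are driven by a recurrent signal that we construct, and openness refers to perturbations with fading memory. These include all errors in the matrices of a switched system.
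\item Near a matrix with one or two rightmost eigenvalues, no open set of such equations makes all solutions ill-conditioned for almost every signal of an ergodic process (Theorem \ref{low}). With three or more, the open sets just described do so.
\end{itemize}

The second item is the main result. The third shows that the two generic cases of \cite{M1} fall exactly within the range where robust ill-conditioning is impossible.

The difficulty is the openness. An error of size $\eta$ in the coefficients can change $\Phi(t)$ by a factor $\e^{\eta t}$, whereas $K$ depends on polynomially small cancellations. Our signal removes these errors without knowing them: every nearby equation reduces, by a bounded change of variables and a scalar factor, to one explicit equation.

Several ingredients have a known origin. Theorem \ref{upper} is a Borel--Cantelli argument; deterministic statements of the same type, for sequences of operators, are in \cite{MV}. The reduction to the rightmost eigenvalues is classical \cite{Coppel}. The case of two eigenvalues rests on Kotani theory, in the form given in \cite{AK}. That theory also underlies the density of positive Lyapunov exponents for $\SL_2(\R)$ and symplectic cocycles \cite{Avila,Xu}. Exponents alone do not determine $K$, however: rotations have equal exponents and $K=1$.

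Cancelling errors by averaging over a finite group, and iterating the cancellation, are ideas from quantum control and the Solovay--Kitaev theorem \cite{KV,KLV,SCHL,BO}. There the group is compact and each iteration multiplies the duration by a constant. We need unbounded products, and the sharp rate allows only a bounded total slowdown. For this we combine the averaging with Weil's cohomological approach to rigidity \cite{Weil} and with the existence of short words for large unipotent matrices \cite{LMR}.

\subsection{Plan of the paper}

Section \ref{results} states the results. Section \ref{easy} proves the upper bound and treats one and two rightmost eigenvalues. Section \ref{words} constructs words that cancel first-order errors. Section \ref{signal} assembles them into the signal and computes its condition numbers. Section \ref{rigid} shows that these persist under perturbation. Section \ref{proofmain} completes the proof of the main theorem. Section \ref{concl} contains the conclusions.

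\section{The main results}\label{results}

\subsection{Notations}

For an invertible matrix $M$ and $y\ne0$, let
$$
\kappa(M,y):=\frac{\Vert M\Vert\,\Vert y\Vert}{\Vert My\Vert},
$$
so that $K(t,y_0)=\kappa(\Phi(t),y_0)$. Scalar factors in $M$ do not change $\kappa$. For invertible $V$ and $P$,
\begin{equation}\label{change}
\kappa(VMP,y)\geq\frac{\kappa(M,Py)}{\Vert V\Vert\Vert V^{-1}\Vert\Vert P\Vert\Vert P^{-1}\Vert}.
\end{equation}
A function $\phi:[1,+\infty)\to(0,+\infty)$ is a \emph{divergent rate} if $\phi(t)/t$ is nondecreasing and $\int_1^\infty dt/\phi(t)=\infty$. Examples are $t$ and $t\log(1+t)$.

Throughout, $A_0\in\R^{n\times n}$ is a constant matrix and $m$ is the total algebraic multiplicity of its rightmost eigenvalues.

\subsection{Perturbations with fading memory}

A \emph{signal} is a sequence $x=(x_j)_{j\in\Z}$ in a finite alphabet $\A$. The shift is denoted by $\sigma$, and a \emph{subshift} is a closed set $\X$ of signals with $\sigma\X=\X$. A signal is \emph{uniformly recurrent} if each of its finite subwords occurs in it with bounded gaps. The closure of its orbit is then a minimal subshift.

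Fix a subshift $\X$, a dwell time $T>0$ and $\theta\in(0,1)$. The space $\mathcal B_\theta(\X,T)$ consists of the functions $B:\X\times[0,T)\to\R^{n\times n}$, measurable in the second variable, for which
$$
\Vert B\Vert_\theta:=\sup\Vert B(x,\tau)\Vert+\sup\theta^{-r}\Vert B(x,\tau)-B(x',\tau)\Vert<\infty .
$$
The second supremum is over all $\tau$, all integers $r\geq0$ and all $x,x'\in\X$ with $x_j=x_j'$ for $|j|\leq r$. A function $B$ and a signal $x$ define the ODE (\ref{ode}) with
\begin{equation}\label{driven}
A(t)=A_0+B_x(t),\qquad B_x(jT+\tau):=B(\sigma^jx,\tau).
\end{equation}
If $B$ depends on $x$ only through $x_0$, this is a switched system and $\Vert B\Vert_\theta$ is the supremum norm. In general, the coefficient may also depend on distant symbols, with exponentially decreasing weight.

\subsection{Statements}

The first theorem holds for all bounded coefficients.

\begin{theorem}\label{upper}
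Let $A$ be bounded and measurable, and let $\phi>0$ be nondecreasing with $\int_1^\infty dt/\phi(t)<\infty$. For Lebesgue almost every $y_0$, we have $K(t,y_0)/\phi(t)\to0$ as $t\to+\infty$.
\end{theorem}

The second theorem covers the generic cases of \cite{M1}.

\begin{theorem}\label{low}
Let $m\leq2$. There is $\varepsilon_0>0$, depending only on $A_0$, such that the following holds.
\begin{itemize}
\item[a)] If $m=1$ and $\sup_t\Vert A(t)-A_0\Vert<\varepsilon_0$, then all solutions with $y_0$ outside a hyperplane are well-conditioned.
\item[b)] Let $m=2$. Let $\X,T,\theta$ be arbitrary and let $\mu$ be an ergodic probability measure on $\X$. A dense set of $B$ in the ball $\Vert B\Vert_\theta<\varepsilon_0$ has this property: for $\mu$-almost every $x$, all solutions of (\ref{ode}), (\ref{driven}) with $y_0$ outside a proper subspace are well-conditioned.
\end{itemize}
\end{theorem}

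The third theorem is the main result.

\begin{theorem}\label{main}
Let $m\geq3$, let $\phi$ be a divergent rate, and let $\varepsilon>0$ and $\theta\in(0,1)$. There are
\begin{itemize}
\item a uniformly recurrent signal $x^*$, with orbit closure $\X$,
\item an ergodic probability measure $\mu$ on $\X$ and a dwell time $T$,
\item a nonempty open subset $\mathcal U$ of the ball $\Vert B\Vert_\theta<\varepsilon$ of $\mathcal B_\theta(\X,T)$,
\end{itemize}
such that, for every $B\in\mathcal U$, the ODE (\ref{ode}), (\ref{driven}) has these properties.
\begin{itemize}
\item[a)] For $x=x^*$ and every $y_0\neq0$,
$$
\limsup_{t\to+\infty}\frac{K(t,y_0)}{\phi(t)}=+\infty.
$$
\item[b)] For $\mu$-almost every $x$ and every $y_0\neq0$,
$$
\limsup_{t\to+\infty}\frac{\log K(t,y_0)}{\log t}\geq1.
$$
\end{itemize}
\end{theorem}

By Theorem \ref{upper}, the divergence of the integral cannot be dropped in a), and equality holds in b) for almost every $y_0$. The simplest form of the result concerns switched systems.

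\begin{corollary}\label{switched}
Let $n\geq3$ and let $\phi$ be a divergent rate. There are a uniformly recurrent signal $x^*$ in a finite alphabet $\A$ and a nonempty open set of tuples $(A_a)_{a\in\A}$ of real $n\times n$ matrices, such that every nonzero solution of
$$
y'(t)=A_{x^*_j}\,y(t),\qquad j\leq t<j+1,
$$
satisfies $\limsup_{t\to+\infty}K(t,y_0)/\phi(t)=+\infty$.
\end{corollary}

\section{The upper bound and the cases $m=1$ and $m=2$}\label{easy}

\subsection{Proof of Theorem \ref{upper}}

For an integer $k\geq1$, let $v_k$ be a first right singular vector of $\Phi(k)$, of unit length. Then $K(k,y_0)\leq\Vert y_0\Vert/|v_k^Ty_0|$. If $y_0$ is a standard Gaussian vector and $c>0$, the event $|v_k^Ty_0|\leq c/\phi(k)$ has probability at most $c/\phi(k)$. These probabilities are summable. By the Borel--Cantelli lemma, applied for every integer $c$, we have $K(k,y_0)/\phi(k)\to0$ almost surely. Finally, $K(t,y_0)\leq\e^{2\sup\Vert A\Vert}K(k,y_0)$ for $k\leq t\leq k+1$. \qed

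\subsection{The reduced ODE}\label{reduced}

Adding a multiple of $I$ to $A_0$ does not change $K$. A constant change of basis changes $K$ and $\Vert B\Vert_\theta$ by bounded factors. Using a real Jordan basis with small off-diagonal entries, we may thus assume that $A_0=\mathrm{diag}(A_+,A_-)$, where $A_+\in\R^{m\times m}$ has purely imaginary spectrum and
$$
|p^TA_+p|\leq\gamma\Vert p\Vert^2,\qquad z^TA_-z\leq-8\gamma\Vert z\Vert^2
$$
for some $\gamma>0$ and all $p,z$. We partition $y=(p,z)$ and $B=(B_{ij})$ accordingly. If $m=n$, all terms involving $z$ are absent.

\begin{lemma}\label{reduction}
Let $A(t)=A_0+B(t)$, with $\sup_{t\in\R}\Vert B(t)\Vert<\gamma/4$. There are a matrix function $Q$ with $\Vert Q(t)\Vert\leq1$ and a surjective linear map $\mathcal P:\R^n\to\R^m$ with the following properties. Let $\Psi(t)$ be the fundamental matrix of the reduced ODE
\begin{equation}\label{red}
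p'=(A_++B_{11}+B_{12}Q)p.
\end{equation}
\begin{itemize}
\item[1.] If $\mathcal Py_0\neq0$, the ratio $K(t,y_0)/\kappa(\Psi(t),\mathcal Py_0)$ stays between two positive constants for $t\geq0$. If $\mathcal Py_0=0$ and $y_0\neq0$, then $K(t,y_0)\geq c\,\e^{5\gamma t}$ with $c>0$.
\item[2.] The map $B\mapsto Q$ is analytic and commutes with time translations. If $\widetilde Q$ corresponds to $\widetilde B$, then
\begin{equation}\label{Qlip}
\Vert Q(t)-\widetilde Q(t)\Vert\leq4\int_{-\infty}^t\e^{-6\gamma(t-s)}\Vert B(s)-\widetilde B(s)\Vert\,ds.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mathcal R=B_{21}+B_{22}Q-QB_{11}-QB_{12}Q$ and consider the equation
$$
Q(t)=\int_{-\infty}^t\e^{(t-s)A_-}\,\mathcal R(s)\,\e^{-(t-s)A_+}\,ds.
$$
The two exponentials contribute a factor at most $\e^{-7\gamma(t-s)}$. For $\Vert Q\Vert\leq1$, the function $\mathcal R$ is bounded by $\gamma$, is $\gamma$-Lipschitz in $Q$ and is $4$-Lipschitz in $B$. So the right-hand side is a contraction of the unit ball, also for complex $B$. This gives $Q$ and, with Gronwall's inequality, point 2.

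Since $Q'=A_-Q-QA_++\mathcal R$, the vector $\zeta=z-Qp$ satisfies
$$
\zeta'=(A_-+B_{22}-QB_{12})\zeta,\qquad p'=(A_++B_{11}+B_{12}Q)p+B_{12}\zeta .
$$
Hence $\Vert\zeta(t)\Vert\leq\e^{-7\gamma t}\Vert\zeta(0)\Vert$ for $t\geq 0$, while $\Vert\Psi(t)\Psi(s)^{-1}\Vert\leq\e^{2\gamma|t-s|}$. Define
$$
\mathcal Py_0:=p(0)+\int_0^\infty\Psi(s)^{-1}B_{12}(s)\zeta(s)\,ds.
$$
This map is onto, as one sees by taking $\zeta(0)=0$. Variation of constants gives
$$
y(t)=\begin{bmatrix}I\\Q(t)\end{bmatrix}\Psi(t)\mathcal Py_0+O(\e^{-7\gamma t}\Vert y_0\Vert).
$$
Since $\Vert\Psi(t)p\Vert\geq\e^{-2\gamma t}\Vert p\Vert$, the norms of $\Phi(t)$ and $\Psi(t)$ are comparable, and point 1 follows.
\end{proof}

\subsection{Proof of Theorem \ref{low}}

Take $\varepsilon_0=\gamma/8$. If $m=1$, then $\kappa(\Psi(t),\cdot)=1$, and a) follows from Lemma \ref{reduction}, with $B=0$ for $t<0$.

For b) we use \cite[Theorem 2.1]{AK}, which says the following. Let $M_\rho$ be continuous $\SL_2(\R)$ cocycles over a homeomorphism of a compact metric space, with an invariant probability measure of full support. Suppose that the family is analytic in $\rho$ and that the argument of $M_\rho(x)p$ has positive derivative in $\rho$ for all $x$ and $p\neq0$. If the Lyapunov exponent vanishes for all $\rho$ in an open interval, then each of these $M_\rho$ is continuously conjugate to a cocycle of rotations.

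Replace $B$ by $B+\rho\,\mathrm{diag}(J,0)$, where $J$ is the rotation by $\pi/2$ and $|\rho|<\gamma/8$. Let $M_\rho(x)$ be the matrix $\Psi(T)$ for the signal $x$, scaled to determinant one. It is continuous in $x$ and analytic in $\rho$.

By (\ref{Qlip}), the derivative in $\rho$ of the coefficient of (\ref{red}) is a matrix $J'(t)$ with $\Vert J'(t)-J\Vert\leq1/6$. Thus $\det(p,J'p)>0$ for $p\neq0$. For a solution $p(t)$ with fixed initial value, the function $f=\det(p,\partial_\rho p)$ satisfies $f(0)=0$ and $f'=af+\det(p,J'p)$, where $a$ is the trace of the coefficient. Hence $f(T)>0$, which is the required monotonicity.

We apply the quoted theorem on the support of $\mu$. Every interval contains a value of $\rho$ for which one of two cases occurs.

In the first case, $M_\rho$ is continuously conjugate to rotations. Then $\kappa(\Psi(t),p)$ is bounded for all $p\neq0$.

In the second case, the exponent is positive. By Oseledets' theorem, for almost every $x$ there is $p_s\neq0$ such that $\Vert\Psi(t)p_s\Vert/\Vert\Psi(t)p\Vert\to0$ for all $p$ not parallel to $p_s$. Since $p$ and $p_s$ form a basis, $\kappa(\Psi(t),p)$ is bounded for these $p$.

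In both cases Lemma \ref{reduction} gives the assertion. \qed

\section{Self-correcting words}\label{words}

From now on $m\geq3$. In this section and the next, $C$ and the constants implied by $O(\cdot)$ depend only on $m$, unless stated otherwise.

\subsection{Notations}

Let $\g$ be the space of real traceless $m\times m$ matrices, and write $Y^g:=g^{-1}Yg$. Operators on $\g$ are identified with their matrices in a basis of the lattice of integer traceless matrices. For $i\neq j$, let $e_{ij}(t):=I+tE_{ij}$, where $E_{ij}$ is a matrix unit.

Let $H$ be the group of signed permutation matrices of determinant one. Since $m\geq3$, only scalar matrices commute with $H$. Therefore
\begin{equation}\label{avg}
\sum_{h\in H}Y^h=0,\qquad Y\in\g.
\end{equation}
This identity has no analogue for a finite subgroup of $\SL_2(\R)$.

We consider finite alphabets in which each letter $a$ has a \emph{value} $[a]\in\SL_m(\R)$. All of them contain
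$$
S_0:=H\cup\{e_{ij}(\pm1):i\neq j\},
$$
each of these matrices being its own value. The letter $I\in H$ is written $\oo$. Words are written in the order of time, so the value of $w=a_1\cdots a_\ell$ is $[w]:=[a_\ell]\cdots[a_1]$. A \emph{loop} is a word of value $I$.

\subsection{The first-order error $D_w$}

For $Z_1,\dots,Z_\ell\in\g$, we have the identity
\begin{equation}\label{prod}
([a_\ell]\e^{Z_\ell})\cdots([a_1]\e^{Z_1})=[w]\exp\big(Z_\ell^{[a_1\cdots a_{\ell-1}]}\big)\cdots\exp\big(Z_2^{[a_1]}\big)\exp(Z_1).
\end{equation}
Thus, if every occurrence of the letter $a$ carries the same error $X_a\in\g$, the first-order error of $w$ is
$$
D_w(X):=\sum_{i=1}^\ell X_{a_i}^{[a_1\cdots a_{i-1}]},\qquad X=(X_a)_a .
$$
We have
\begin{equation}\label{cocycle}
D_{uw}=D_u+D_w^{[u]},\qquad\text{and}\qquad D_{wu}=D_{uw}^{[w]}\ \text{ if $uw$ is a loop}.
\end{equation}

An infinitesimal change of basis $Y\in\g$ produces the errors $(\partial Y)_a:=Y-Y^{[a]}$, and $D_w(\partial Y)=Y-Y^{[w]}$. Such errors are harmless. To remove them, set
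$$
\overline X:=\frac1{|H|}\sum_{h\in H}X_h,\qquad F(X):=X-\partial\overline X,
$$
and let $F_a$ denote the components of $F$. By (\ref{avg}), $F(\partial Y)=0$. For a loop $r$, we have $D_r\circ F=D_r$. A word $w$ is \emph{self-correcting} if $D_w\circ F=0$, that is,
\begin{equation}\label{sc}
D_w(X)=\overline X-\overline X^{[w]}\qquad\text{for all }X.
\end{equation}

\subsection{The alphabet $\A$}

We use the classical vanishing $H^1(\SL_m(\Z),\g)=0$ for $m\geq3$; see \cite[\S16]{BMS} or \cite[Chapter IX]{Margulis}. It means that every function $c:\SL_m(\Z)\to\g$ with $c(g'g)=c(g)+c(g')^g$ has the form $c(g)=Y-Y^g$.

\begin{lemma}\label{rational}
There are loops $r_1,\dots,r_p$ over $S_0$ and rational operators $\Theta_{ai}$ on $\g$ such that $F_a=\sum_{i=1}^p\Theta_{ai}D_{r_i}$ for all $a\in S_0$.
\end{lemma}

\begin{proof}
The values of the words over $S_0$ fill $\SL_m(\Z)$. Suppose that $D_r(X)=0$ for all loops $r$ over $S_0$. If $[w]=[w']$, append the same word of value $[w]^{-1}$ to both. Then (\ref{cocycle}) gives $D_w(X)=D_{w'}(X)$. So $c([w]):=D_w(X)$ is well defined and satisfies $c(g'g)=c(g)+c(g')^g$. Hence $X=\partial Y$ for some $Y$, and $F(X)=0$.

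By finite dimensionality, finitely many of the maps $D_r$ already have the same common kernel. Each $F_a$ vanishes on this kernel, so it factors through these maps. All maps involved are rational.
\end{proof}

The operators $\operatorname{ad}E_{ij}:Y\mapsto E_{ij}Y-YE_{ij}$, $i\neq j$, act irreducibly on the complexification of $\g$. By Burnside's theorem, their nonempty products span all operators on $\g$. We fix an even integer $N\geq 2$ such that:
\begin{itemize}
\item the operators $\Theta_{ai}$ have entries in $\Z[1/N]$;
\item every operator with a single nonzero entry, equal to $1$, is a linear combination of such products with coefficients in $\Z[1/N]$.
\end{itemize}
The alphabet is
$$
\A:=S\cup\{\vv\},\qquad S:=S_0\cup\{e_{ij}(\pm1/N):i\neq j\}.
$$
The extra letter $\vv$ has the value $e_{13}(d)$, where $d$ is a positive integer that will vary.

The \emph{height} $\hgt$ of a number or matrix over $\Z[1/N]$ is the least integer $L\geq1$ such that its entries lie in $N^{-L}\Z$ and have modulus at most $N^L$. Heights are subadditive under products, up to a constant. A sum of $q$ terms has height at most their largest height plus $O(1+\log q)$.

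\begin{lemma}\label{short}
For $t\in\Z[1/N]$, the matrix $e_{ij}(t)$ is the value of a word over $S$ of length at most $C\hgt t$.
\end{lemma}

\begin{proof}
Take a third index $l$. Let $\Delta$ be diagonal, with entries $N$ at $i$, $1/N$ at $l$, and $1$ elsewhere. It is the value of a fixed word, since
$$
\Delta=e_{il}(N)e_{li}(-1/N)e_{il}(N)\cdot e_{il}(-1)e_{li}(1)e_{il}(-1),
$$
and so is $\Delta^{-1}$. We have $\Delta e_{ij}(s)\Delta^{-1}=e_{ij}(Ns)$. Write $t=\sum_{|b|\leq L}t_bN^b$, with $L=\hgt t$ and integers $|t_b|<N$. Then
$$
e_{ij}(t)=\Delta^{-L}e_{ij}(t_{-L})\,\Delta\,e_{ij}(t_{-L+1})\cdots\Delta\,e_{ij}(t_L)\,\Delta^{-L}.\qedhere
$$
\end{proof}

\subsection{The correcting loops}

Let $\M(L)$ be the set of the maps $D_r$, where $r$ is a loop over $\A$ of length at most $L$. Concatenation gives $\M(L)+\M(L')\subset\M(L+L')$. The next lemma says that multiplying an error by a large operator has only a logarithmic cost.

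\begin{lemma}\label{module}
If $D\in\M(L)$ and the operator $\Theta$ has entries in $\Z[1/N]$, then $\Theta D\in\M(C(L+\hgt\Theta))$.
\end{lemma}

\begin{proof}
Let $D=D_r$. We treat the operators in three steps.

\emph{Change of sign.} Fix a loop $u$ over $H$ such that every $h\in H$ is the value of a suffix of $u$; for example, concatenate the two-letter words $h^{-1}h$. By (\ref{cocycle}), every $D_{ru}^h$ is the error of a cyclic shift of the loop $ru$. By (\ref{avg}),
$$
-D_r=D_u-D_{ru}=D_u+\sum_{h\neq I}D_{ru}^h\in\M(C(L+1)).
$$

\emph{The operators $t\operatorname{ad}E_{ij}$.} If $[u]=g$ and $[u']=g^{-1}$, then $D_r^g=D_{uru'}-D_{uu'}$. Moreover,
$$
Y^{e_{ij}(-t/2)}-Y^{e_{ij}(t/2)}=t\,(\operatorname{ad}E_{ij})Y.
$$
Since $N$ is even, Lemma \ref{short} and the first step give $t(\operatorname{ad}E_{ij})D\in\M(C(L+\hgt t))$ for $t\in\Z[1/N]$.

\emph{General operators.} By the choice of $N$, the operator $\Theta$ is a linear combination of a fixed finite set of nonempty products of the $\operatorname{ad}E_{ij}$, with coefficients of height $O(\hgt\Theta)$. Apply the second step a bounded number of times.
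\end{proof}

\begin{proposition}\label{correct}
Let $L\geq\hgt d$. Let $w$ be a word over $\A$ of length at most $N^L$, whose prefixes have values of height at most $L$. There is a loop $r$ of length at most $CL$ such that $D_r=-D_w\circ F$.
\end{proposition}

\begin{proof}
For every word $u$, we have $D_u\circ F=\sum_a\Theta_aF_a$, where $\Theta_a$ is the sum of the conjugations by the values of the prefixes that precede an occurrence of $a$. For $u=w$, the operators $\Theta_a$ have height $O(L)$. By Lemma \ref{module}, it suffices to show that $F_a\in\M(CL)$ for every letter $a$.

For $a\in S_0$, this follows from Lemmas \ref{rational} and \ref{module}.

Let $a=e_{ij}(\pm1/N)$ and $b=e_{ij}(\mp1)\in S_0$. For the loop $r=a^Nb$, we have
$$
D_r=D_r\circ F=\Theta F_a+F_b^{[a^N]},\qquad\Theta Y:=\sum_{l=0}^{N-1}Y^{[a^l]}.
$$
Conjugation by $a$ is unipotent, so all eigenvalues of $\Theta$ equal $N$. Hence $\Theta$ is invertible over $\Z[1/N]$. Solving for $F_a$ gives $F_a\in\M(C)$.

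Finally, let $u$ be a word over $S$ of length $O(L)$ and value $e_{13}(-d)$. For the loop $r=\vv u$, we have $D_r=F_\vv+\sum_{a\in S}\Theta_aF_a$, with operators of height $O(L)$. Hence $F_\vv\in\M(CL)$.
\end{proof}

Thus a word of length exponential in $L$ can be corrected by adding $O(L)$ letters. This is the source of the bounded slowdown.

\section{The signal $x^*$ and its condition numbers}\label{signal}

\subsection{The matrices $U(\xi_1,\xi_2)$}

Let $U(\xi_1,\xi_2):=I+\xi_1E_{12}+\xi_2E_{13}$. These matrices form a group isomorphic to $\R^2$, and $U(\xi_1,\xi_2)y$ differs from $y$ only by $\xi_1y_2+\xi_2y_3$ in the first component. Therefore
\begin{equation}\label{dip}
|\xi_1y_2+\xi_2y_3|\leq\Vert y\Vert\quad\Longrightarrow\quad\kappa(U(\xi_1,\xi_2),y)\geq\tfrac12\max(|\xi_1|,|\xi_2|).
\end{equation}
This is the mechanism of the supercritical example in \cite{M1}: one large component is fed by two others, and it passes through zero as $(\xi_1,\xi_2)$ turns. Our signal jumps quickly to a distant point $(\xi_1,\xi_2)$, then moves slowly, and then jumps back.

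\subsection{The words $w_k(a)$ and the blocks $W_k(a)$}

For $k\geq0$, put $d_k:=2^{k(k-1)/2}$, so that $d_{k+1}=2^kd_k$. At \emph{level} $k$, the letters of $S$ keep their values and $\vv$ has the value $U(0,d_k)=e_{13}(d_k)$. Values at level $k$ are denoted by $[\,\cdot\,]_k$.

An integer $i$ is an \emph{index of level $k$} if $k\geq8$ and
$$
i=k(k-1)/2+j,\qquad k/4\leq j\leq k/2,
$$
for an integer $j$. Then $2^i=2^jd_k$. The construction depends on a set $\mathcal I$ of indices and on integers
\begin{equation}\label{data}
1\leq R_i\leq4^i,\qquad|c_i|\leq8^i,\qquad i\in\mathcal I,
\end{equation}
to be chosen in Subsection \ref{choice}. The \emph{pass} of index $i\in\mathcal I$ is the level $k$ loop
$$
u'\,u''\,\vv^{2^j}\,u''',
$$
where $u',u'',u'''$ are words over $S$ with the values $U(0,R_i)$, $U(R_i,c_i-R_i)$ and $U(-R_i,-c_i-2^i)$. By Lemma \ref{short}, we can take them of length $O(k^2)$.

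Let $\pi_k$ be the concatenation of the passes of level $k$, in increasing order of the index. It may be empty. Define
$$
u_k(\oo):=\pi_k\,\oo^{2^k},\qquad u_k(\vv):=\vv^{2^k},\qquad u_k(a):=a\quad\text{for }a\in S\setminus\{\oo\}.
$$
The prefixes of these words have level $k$ values of height $O((k+1)^2)$. Proposition \ref{correct}, applied to $\oo\,u_k(a)\,\oo$, gives a loop $r$ of length $O((k+1)^2)$. We set
$$
w_k(a):=\oo\,r\,u_k(a)\,\oo .
$$
By (\ref{cocycle}), this word is self-correcting at level $k$. Moreover, $[w_k(a)]_k=[a]_{k+1}$.

The \emph{blocks} are defined by $W_0(a):=a$ and
$$
W_{k+1}(a):=W_k(a_1)\cdots W_k(a_\ell),\qquad\text{where }w_k(a)=a_1\cdots a_\ell .
$$
By induction, $[W_k(a)]_0=[a]_k$. Every block of level $k+1$ begins and ends with $W_k(\oo)$.

Let $x^*$ be the signal that, for every $k$, reads $W_k(\oo)$ from position $0$ onwards and also immediately before position $0$. For each $k$, it is a concatenation of level $k$ blocks, and these decompositions are nested.

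Every finite subword of $x^*$ lies in some $W_k(\oo)W_k(\oo)$, and this word occurs at each junction of two blocks of level $k+1$. Hence $x^*$ is uniformly recurrent. Let $\X$ be its orbit closure. For $x\in\X$ and $j\geq0$, put
$$
G_x(j):=[x_0\cdots x_{j-1}]_0 .
$$

\begin{lemma}\label{sizes}
For all data satisfying (\ref{data}), the following holds, with constants $C$ and $C_1\geq1$ depending only on $m$.
\begin{itemize}
\item[1.] Apart from the factors $\oo^{2^k}$ and $\vv^{2^k}$, the words $w_k(a)$ have at most $C2^{k/2}$ letters. The block lengths satisfy $3^k\leq|W_k(a)|\leq Cd_k$ and $|W_k(\oo)|\geq d_k$.
\item[2.] There is $\beta_k\geq2$, with $\log\beta_k\leq C(k+1)^4$, that bounds the lengths of the words $w_k(a)$ and the norms $\Vert[u]_k^{\pm1}\Vert$, for every letter $u$ and every subword $u$ of these words.
\item[3.] Let $i\in\mathcal I$ have level $k$. Each of the matrices $U(0,R_i)$ and $U(R_i,c_i+l)$, $l=0,\dots,2^i$, equals $G_{x^*}(j')$ for some $j'\leq\min(C_12^i,|W_{k+1}(\oo)|)$.
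\end{itemize}
\end{lemma}

\begin{proof}
The passes contain at most $2\cdot2^{k/2}$ letters $\vv$ and $O(k^3)$ other letters. This gives the first assertion. The largest block length is therefore multiplied at level $k$ by at most $2^k(1+C2^{-k/2})$, and the product of the factors $1+C2^{-k/2}$ converges. The lower bounds are immediate. This proves point 1.

The correcting loop has $O((k+1)^2)$ letters, each of norm $O(d_k)$. The other prefixes have height $O((k+1)^2)$. The value of a subword is a quotient of the values of two prefixes, and $\Vert g^{-1}\Vert\leq\Vert g\Vert^{m-1}$ in $\SL_m(\R)$. Point 2 follows.

By induction on $k$, the block $W_k(\vv)$ has a prefix of value $U(0,l)$ for every $l=0,\dots,d_k$. The signal $x^*$ begins with $W_{k+1}(\oo)$, and the part of $w_k(\oo)$ that precedes a pass is a loop. Hence the stated matrices occur during the pass of index $i$. This pass ends within $2^{j+1}+O(k^3)=O(2^j)$ letters of level $k$, because $j\geq k/4$. By point 1, it ends before position $C_12^jd_k=C_12^i$.
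\end{proof}

\subsection{The growth of $\kappa(G_x(j),y)$}\label{choice}

\begin{proposition}\label{model}
Let $\phi$ be a divergent rate. The data (\ref{data}) can be chosen so that:
\begin{itemize}
\item[a)] for every $y\neq0$, we have $\limsup_{j\to\infty}\kappa(G_{x^*}(j),y)/\phi(j)=+\infty$;
\item[b)] there is an ergodic probability measure $\mu$ on $\X$ such that, for $\mu$-almost every $x$ and every $y\neq0$, we have $\limsup_{j\to\infty}\log\kappa(G_x(j),y)/\log j\geq1$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Choice of the data.} The numbers $\alpha_i:=2^i/\phi(C_12^i)$, $i\geq0$, are nonincreasing and have infinite sum. For large $k$, there are at least $(k+1)/8$ indices of level $k$. They precede the $k+1$ integers in $[k(k+1)/2,(k+1)(k+2)/2)$. So the sum of $\alpha_i$ over the indices is also infinite.

Choose $\omega_i\geq1$ with $\omega_i\to\infty$, so slowly that the sum of $\alpha_i/\omega_i$ over the indices is still infinite. Put
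$$
R_i:=\lceil\omega_i\,\phi(C_12^i)\rceil,
$$
and let $\mathcal I$ be the set of the indices with $R_i\leq4^i$. The discarded indices have $2^i/R_i<2^{-i}$. Therefore $\sum_{i\in\mathcal I}2^i/R_i=\infty$.

We choose the integers $c_i$ so that every real number belongs to infinitely many of the intervals
$$
J_i:=[c_i/R_i,\,(c_i+2^i)/R_i].
$$
Go through $\mathcal I$ in increasing order and cover $[-1,1]$ from left to right, then $[-2,2]$, and so on. Each interval starts at the last multiple of $1/R_i$ that is not beyond the current frontier. It advances the frontier by at least $(2^i-1)/R_i$, so every stage ends. The stage $[-q,q]$ uses only indices $i\geq q$. Hence $|c_i|\leq(i+1)R_i\leq8^i$.

\emph{Proof of a).} Let $y\neq0$. If $y_3=0$, then (\ref{dip}) applies to $U(0,R_i)$ for every $i\in\mathcal I$. Otherwise, $-y_2/y_3\in J_i$ for infinitely many $i$. For each of these there is $l\in\{0,\dots,2^i\}$ with $|R_iy_2+(c_i+l)y_3|\leq|y_3|$, and (\ref{dip}) applies to $U(R_i,c_i+l)$. In both cases, Lemma \ref{sizes} gives infinitely many $i\in\mathcal I$, each with a time $j$ such that
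\begin{equation}\label{hit}
\kappa(G_{x^*}(j),y)\geq R_i/2,\qquad j\leq\min(C_12^i,|W_{k+1}(\oo)|),
\end{equation}
where $k$ is the level of $i$. These times tend to infinity, since $R_i\to\infty$. As $R_i\geq\omega_i\phi(j)$, we obtain a).

\emph{Proof of b).} Let $\mu$ be a weak limit point, as $q\to\infty$, of the uniform distributions on the points $\sigma^lx^*$, $0\leq l<|W_q(\oo)|$. It is shift invariant.

Fix $k_0$. Call a position $l$ of $W_q(\oo)$ \emph{idle} if, for all $k_0\leq k<q$, its level $k$ block comes from the factor $\oo^{2^k}$ of a word $w_k(\oo)$. By point 1 of Lemma \ref{sizes}, the fraction of idle positions is at least $1-C2^{-k_0/2}$.

Let $l$ be idle and $x=\sigma^lx^*$. Let $P$ be the value of the part of its level $k_0$ block from $l$ onwards. For $k_0\leq k<q$, the rest of its level $k$ block consists of blocks of value $I$, and the next level $k$ block is $W_k(\oo)$. Hence
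\begin{equation}\label{idle}
\text{for some }j_k\leq|W_k(\oo)|,\quad G_x(j_k)=P\ \text{ and $x$ reads $W_k(\oo)$ from position }j_k.
\end{equation}

Consider the set of $x\in\X$ for which (\ref{idle}) holds for $k_0\leq k\leq k_1$, with a common value $P$ of a suffix of $W_{k_0}(\oo)$. It is open and closed, so its measure is at least $1-C2^{-k_0/2}$. There are finitely many choices of $P$. Letting $k_1\to\infty$ and then $k_0\to\infty$, we find that almost every $x$ satisfies (\ref{idle}) for some $P$ and all large $k$. The same is true for almost every ergodic component of $\mu$. We replace $\mu$ by such a component.

For such $x$, we have $G_x(j_{k+1}+j)=G_{x^*}(j)P$ when $j\leq|W_{k+1}(\oo)|$. Apply (\ref{hit}) to $Py$ and use (\ref{change}), together with $R_i\geq\phi(1)2^i\geq\phi(1)d_k$. For infinitely many $k$, we obtain a time at most $Cd_{k+1}$ at which $\kappa(G_x(\cdot),y)\geq c\,d_k$, where $c>0$ depends only on $P$ and $\phi$. Since $\log d_k/\log d_{k+1}\to1$, this proves b).
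\end{proof}

\section{Persistence under perturbation}\label{rigid}

The next theorem shows that all sequences of matrices close to the values of the letters have the same products, up to a change of variables close to the identity.

\begin{theorem}\label{rigidity}
Let $\X$ be as in Section \ref{signal} and let $\theta\in(0,1)$. There are $\eta_0>0$ and $C_2$ such that the following holds for $0<\eta\leq\eta_0$. Suppose that $M:\X\to\SL_m(\R)$ satisfies $\Vert M(x)-[x_0]_0\Vert\leq\eta$ and
$$
\Vert M(x)-M(x')\Vert\leq\eta\theta^r\quad\text{whenever }x_j=x_j'\text{ for }|j|\leq r .
$$
Then, for every $x\in\X$, there are matrices $V_x(j)\in\SL_m(\R)$ with $\Vert V_x(j)-I\Vert\leq C_2\eta$ and
\begin{equation}\label{conj}
M(\sigma^{j-1}x)\cdots M(x)=V_x(j)\,G_x(j)\,V_x(0)^{-1},\qquad j\geq0.
\end{equation}
\end{theorem}

\begin{proof}
For $i\leq j$, write
$$
\Psi(j,i):=M(\sigma^{j-1}x^*)\cdots M(\sigma^ix^*),\qquad G(j,i):=[x_i^*\cdots x^*_{j-1}]_0 .
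$$
We use two elementary facts. The matrix logarithm is $2$-Lipschitz within distance $1/2$ of $I$. If $s=\sum\Vert Z_l\Vert\leq1$, then
\begin{equation}\label{exp}
\Big\Vert\prod\e^{Z_l}-I\Big\Vert\leq2s,\qquad\Big\Vert\prod\e^{Z_l}-I-\sum Z_l\Big\Vert\leq s^2 .
\end{equation}

\emph{Step 1: the constants.} Put
$$
\Pi_k:=\prod_{l<k}(12\beta_l),\qquad\delta_k:=\eta\,\Pi_k^3\,\theta^{2^k-1},\qquad\epsilon_k:=C_3\,\eta\exp(-(3/2)^k).
$$
By Lemma \ref{sizes}, $\log\beta_k$ and $\log\Pi_k$ grow polynomially in $k$. So we can fix $C_3\geq2\e\beta_0$, independent of $\eta$, such that $32\beta_k^4\delta_k\leq\epsilon_{k+1}$ for all $k$. We then take $\eta_0$ so small that, for all $k$,
$$
36\beta_k^6\epsilon_k^2\leq\epsilon_{k+1},\qquad3\beta_k^3\epsilon_k\leq1,\qquad\sum_l\epsilon_l\leq\log2 .
$$

We prove by induction the following statement.
\begin{itemize}
\item[$(\mathrm H_k)$] There is $h_k\in\SL_m(\R)$, with $\Vert h_k^{\pm1}\Vert\leq\exp\sum_{l<k}\epsilon_l\leq2$, such that each level $k$ block $[i,j)$ of $x^*$, of type $a$, satisfies
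$$
h_k^{-1}\Psi(j,i)h_k=[a]_k\,\e^Z,\qquad Z\in\g,\quad\Vert Z\Vert\leq\epsilon_k .
$$
\end{itemize}
For $k=0$, take $h_0=I$. Assume now $(\mathrm H_0),\dots,(\mathrm H_k)$.

\emph{Step 2: partial products.} Consider consecutive level $l$ blocks inside one block of level $l+1$, where $l\leq k$. Write their product by (\ref{prod}). The exponents have total norm at most $\beta_l^3\epsilon_l\leq1$, so the corresponding $\Psi$ has norm at most $4\e\beta_l\leq12\beta_l$.

A proper prefix or suffix of a level $k$ block is a concatenation of such runs, one for each $l<k$. Hence its $\Psi$ has norm at most $\Pi_k$. In the same way, $\Pi_k$ bounds the length of the block and the norm of $G^{-1}$ on its prefixes.

\emph{Step 3: blocks of the same type have almost the same error.} For $k\geq1$, every level $k$ block is preceded and followed by $W_{k-1}(\oo)$, whose length is at least $3^{k-1}\geq2^k-1$. Thus, in two level $k$ blocks of the same type, corresponding factors $M$ differ by at most $\eta\theta^{2^k-1}$. This holds for $k=0$ as well.

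Replace the factors one at a time and use Step 2. The two products differ by at most $\delta_k$. Their errors in $(\mathrm H_k)$ therefore satisfy $\Vert Z-Z'\Vert\leq8\beta_k\delta_k$.

\emph{Step 4: the correction.} For each letter $a$, let $X_a$ be the error $Z$ of one level $k$ block of type $a$, or $0$ if there is no such block. Put $h_{k+1}:=h_k\exp(-\overline X)$, and note that $\Vert\overline X\Vert\leq\epsilon_k$.

Take a level $k+1$ block $[i,j)$ of type $a$. Let $w=w_k(a)=a_1\cdots a_\ell$, and let $Z_1,\dots,Z_\ell$ be the errors of its level $k$ blocks. With values taken at level $k$, (\ref{prod}) gives
$$
h_{k+1}^{-1}\Psi(j,i)h_{k+1}=[w]\,\exp\big(\overline X^{[w]}\big)\exp\big(Z_\ell^{[a_1\cdots a_{\ell-1}]}\big)\cdots\exp(Z_1)\exp(-\overline X).
$$
The exponents have total norm at most $3\beta_k^3\epsilon_k$. If each $Z_l$ were equal to $X_{a_l}$, their sum would vanish by (\ref{sc}). By Step 3, the sum has norm at most $8\beta_k^4\delta_k$. By (\ref{exp}), the product of the exponentials is within
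$$
9\beta_k^6\epsilon_k^2+8\beta_k^4\delta_k\leq\epsilon_{k+1}/2
$$
of $I$. Taking the logarithm proves $(\mathrm H_{k+1})$. The matrices $h_k$ converge to a limit $h_\infty$.

\emph{Step 5: the change of variables.} Fix $j\geq0$, and let $b_k$ be the left end of the level $k$ block containing $j$. Put
$$
V_k:=\Psi(j,b_k)\,h_k\,G(j,b_k)^{-1}.
$$
Then $V_0=I$. Since $b_k=0$ for large $k$, the matrices $V_k$ converge to
$$
V(j):=\Psi(j,0)\,h_\infty\,G(j,0)^{-1}.
$$

Let $g=G(b_k,b_{k+1})$, which is the level $k$ value of a prefix of some $w_k(a)$. By (\ref{prod}), we have $\Psi(b_k,b_{k+1})h_{k+1}=h_k\,g\,\Omega$, where $\Omega$ is a product of exponentials whose exponents have total norm at most $2\beta_k^3\epsilon_k$. Therefore
$$
V_{k+1}-V_k=\Psi(j,b_k)\,h_k\,g(\Omega-I)g^{-1}\,G(j,b_k)^{-1},
$$
and this has norm at most $8\Pi_k^2\beta_k^5\epsilon_k$. The sum over $k$ is at most $C_2\eta$, with $C_2$ independent of $j$ and $\eta$. We have obtained
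$$
\Vert V(j)-I\Vert\leq C_2\eta,\qquad\Psi(j,i)=V(j)G(j,i)V(i)^{-1},\qquad0\leq i\leq j .
$$

Finally, by uniform recurrence, every $x\in\X$ is the limit of a sequence $\sigma^{i_\nu}x^*$ with $i_\nu\geq0$. Along a subsequence, $V(i_\nu+j)$ converges for every $j\geq0$. Since $M$ is continuous, the limits $V_x(j)$ satisfy (\ref{conj}).
\end{proof}

\section{The case $m\geq3$}\label{proofmain}

Every letter has a traceless real logarithm: $[a]_0=\exp L_a$. Indeed, its value is a rotation or an elementary matrix.

\subsection{Proof of Theorem \ref{main}}

We work in the basis of Subsection \ref{reduced}, and we may assume $\varepsilon<\gamma/4$.

\emph{The centre of the open set.} There is $A_1$ with $\Vert A_1-A_+\Vert<\varepsilon/4$ such that $\e^{tA_1}$ is periodic. To see this, take a real Schur form of $A_+$ with the zero eigenvalues adjacent. Its diagonal splits into $2\times2$ blocks of zero trace and nonnegative determinant, and at most one single zero. Perturb these blocks so that their eigenvalues become distinct nonzero points of $2\pi\mathrm i\,\mathbb Q$.

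Let $T\geq1$ be a multiple of the period. Define $B^0=\mathrm{diag}(B^0_{11},0)$ by
$$
B^0_{11}(x,\tau):=A_1-A_++T^{-1}\e^{\tau A_1}L_{x_0}\e^{-\tau A_1}.
$$
We take $T$ so large that $\Vert B^0\Vert_\theta<\varepsilon/2$. This choice does not depend on the signal. On $[0,T]$, the fundamental matrix for $A_++B^0_{11}$ is $\e^{\tau A_1}\e^{\tau L_{x_0}/T}$, which equals $[x_0]_0$ at $\tau=T$.

Let $x^*$, $\X$ and $\mu$ be given by Proposition \ref{model} for the divergent rate $t\mapsto\phi(Tt)$. Let $\mathcal U$ be the ball with centre $B^0$ and a small radius $\eta<\varepsilon/2$.

\emph{The reduced ODE for $B\in\mathcal U$.} Write $B=B^0+B^1$. The coefficient of (\ref{red}) is
$$
A_++B^0_{11}+\Gamma_x(t),\qquad\Gamma_x:=B^1_{11}+B^1_{12}Q_x,\qquad\Vert\Gamma_x\Vert\leq2\eta .
$$
Fix $\theta_1$ with $\max(\theta,\e^{-6\gamma T})<\theta_1<1$. In the next estimates, $C$ is independent of $\eta$, $B$ and $r$.

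Suppose that $x_j=x_j'$ for $|j|\leq r$. Then $\Vert B_x-B_{x'}\Vert\leq\varepsilon\theta^{r-l}$ on $[-lT,(1-l)T)$ for $0\leq l\leq r$, and $\Vert B_x-B_{x'}\Vert\leq2\varepsilon$ everywhere. By (\ref{Qlip}), we have $\Vert Q_x-Q_{x'}\Vert\leq C\theta_1^r$ on $[0,T)$. Hence $\Vert\Gamma_x-\Gamma_{x'}\Vert\leq C\eta\theta_1^r$ there.

Let $M(x)$ be the matrix $\Psi(T)$ for the signal $x$, scaled to determinant one. By Gronwall's inequality, $M$ satisfies the assumptions of Theorem \ref{rigidity} with $C\eta$ and $\theta_1$ in place of $\eta$ and $\theta$. So (\ref{conj}) holds when $\eta$ is small, and its left-hand side is a multiple of $\Psi(jT)$.

\emph{The condition numbers.} Suppose that $\mathcal Py_0\neq0$. By Lemma \ref{reduction}, (\ref{conj}) and (\ref{change}), there is $c>0$ such that
$$
K(jT,y_0)\geq c\,\kappa\big(G_x(j),V_x(0)^{-1}\mathcal Py_0\big),\qquad j\geq0.
$$
Proposition \ref{model} holds for every nonzero vector, so a) and b) follow.

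If $\mathcal Py_0=0$, then $K(t,y_0)\geq c\,\e^{5\gamma t}$. This gives b). It also gives a), because the divergence of $\int dt/\phi$ forces $\liminf\phi(t)\e^{-5\gamma t}=0$. \qed

\subsection{Proof of Corollary \ref{switched}}

Take $m=n$ and the signal of Proposition \ref{model}. If each $A_a$ is close enough to $L_a$, Theorem \ref{rigidity} applies to
$$
M(x)=\exp\big(A_{x_0}-n^{-1}(\operatorname{tr}A_{x_0})I\big).
$$
The assertion follows from (\ref{conj}), (\ref{change}) and part a) of Proposition \ref{model}. \qed

\section{Conclusion}\label{concl}

We have studied the pointwise condition number $K(t,y_0)$ of real linear ODEs with bounded variable coefficients. The results can be summarized as follows.

\begin{itemize}
\item Among the functions $\phi$ with $\phi(t)/t$ nondecreasing, the bound $K=o(\phi)$ holds for almost every solution of every such ODE if and only if $\int^\infty dt/\phi<\infty$. See Theorems \ref{upper} and \ref{main}.

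\item When the integral diverges, the bound fails for all nonzero solutions of all equations in an open set. In every dimension $n\geq3$, this happens for an open set of switched systems with one fixed recurrent signal. See Corollary \ref{switched}.

\item Consider perturbations with fading memory of a constant matrix. Open sets in which all solutions are ill-conditioned, for almost every signal of an ergodic process, occur arbitrarily near the matrix if and only if it has at least three rightmost eigenvalues. See Theorems \ref{low} and \ref{main}.

\item The growth persists because the signal corrects the errors in the coefficients. See Proposition \ref{correct} and Theorem \ref{rigidity}.
\end{itemize}

The scope of these results has three limits. The signal is constructed for the purpose, and nothing is claimed for a prescribed forcing, such as a quasi-periodic one. The sets are open in the norm $\Vert\cdot\Vert_\theta$; we do not claim openness in the supremum norm, and we have not estimated their radius. Finally, the exact integral test is attained for the signal $x^*$, whereas for almost every signal we have proved only that the growth exponent is at least one.

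\end{document}
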